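# QUILT: Nearly ETH-Tight Approximation of Edge Association With Equally Shared Bandwidth and Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated synergy learning, an edge server divides its bandwidth and its processor equally among its devices. We determine almost exactly how well the resulting total latency can be approximated in polynomial time. Our model has $n$ heterogeneous devices and servers in a Euclidean space of fixed dimension, power-law path loss, polynomially bounded parameters, and no coverage cutoffs or admission caps. We give a deterministic polynomial-time algorithm, *QUILT*, that approximates edge association within $2^{O(\sqrt{\log n\log\log n})}$. It also handles a deployment budget $B$ using at most $(1+1/\log n)B$ servers. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves $2^{o(\sqrt{\log n})}$, even on a line. With $r\ge2$ shared resources, the optimal exponent of $\log n$ is $1-1/r$, whereas one resource admits a polylogarithmic ratio. When transmission delay is linear in distance, the problem also has a quasi-polynomial-time approximation scheme, although under ETH it has no polynomial-time constant-factor approximation.

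**Index Terms**—Federated synergy learning, edge association, container deployment, approximation algorithms, hardness of approximation.

## I. INTRODUCTION

Federated synergy learning (FSyL) lets weak devices train large models by offloading the later layers to edge servers. In the CODEA framework of Fu et al. [1], an operator deploys containers on a budgeted set of servers and then associates devices with them. Every server shares two resources equally, its band and its processor. Admitting one device therefore slows down all the others.

CODEA learns association costs online and solves an assignment problem in each round. Fu et al. identify the size of this search space as a central difficulty, and they leave a joint theory under shared-resource contention to future work. Any such theory depends on two questions that arise even when all parameters are known.

1) *How close to optimal can an efficient controller be?* Guarantees are known for balanced $k$-median, the special case with identical devices and identical servers [2], [3], [4]. The tree embeddings behind them fail when delay grows faster than distance, as it does under path loss.

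2) *What causes the difficulty?* It could be the budget, the geometry, the heterogeneity, or the sharing rule.

We answer both questions for the latency model of Section III. The contributions below assume polynomially bounded parameters.

- **Algorithm.** For $r$ shared resources, any fixed path-loss exponents and any fixed dimension, *QUILT* has ratio $G^2(\log n)^{O(1)}$ in time $n^{O(1)}2^{O((\log n/\log G)^r\log\log n)}$, for any $2\le G\le n$. It exceeds the budget by a factor of at most $1+1/\log n$. If delay is at most linear in distance, a variant respects the budget exactly in every metric space (Theorem 1).
- **Lower bound.** For every $r\ge2$, this tradeoff is nearly optimal under ETH, even on a line with no budget (Theorem 2).
- **Source of the difficulty.** If all devices have the same ratio of computation to communication, a polylogarithmic ratio is possible in polynomial time (Corollary 2). If delay is linear in Euclidean distance, quasi-polynomial time gives ratio $1+\varepsilon$ (Theorem 3).

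## II. BACKGROUND AND MOTIVATION

### A. Equal Sharing Preliminary

In each round, a device uploads the activations of its cut layer. The server trains the remaining layers and returns gradients. If the server has $s$ devices, both the transfer and the server-side computation take $s$ times longer than they would alone. Devices with different cut layers need the two resources in different proportions.

### B. Challenges of Edge Association

*1) Impact of heterogeneous workloads.* Take one device of workload $K^2$ and $K$ devices of workload 1. On two unit-speed servers they can be served with total latency $2K^2$. On one server the latency exceeds $K^3$.

**Observation 1:** Each server must effectively choose between serving many devices and serving demanding ones quickly. Such choices can encode Boolean variables.

*2) Impact of path loss.* A random grid of side $\rho$ cuts a link of length $d$ with probability about $d/\rho$. If delay is $d^\gamma$ and a cut link is charged $\rho^\gamma$, its expected charge is $d\rho^{\gamma-1}$. For $\gamma>1$ this can be far larger than $d^\gamma$. Moreover, the cut may separate a device from the only server that suits it.

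**Observation 2:** A decomposition that is good on average does not suffice. Every cell must be good, although the optimal solution is unknown.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Cost Model

There are $M$ devices and $N$ servers in a metric space with distance $d$. Let $n=M+N$. Each server has $r$ shared resources. For resource $j$, device $m$ has workload $p_{mj}$ and server $v$ has inverse speed $b_{vj}$. The delay of $m$ when alone on $v$ is

$$c_{mv}=\sum_{j=1}^r p_{mj}\,b_{vj}\,d(m,v)^{\gamma_j}.\tag{1}$$

The number $r$ and the rational exponents $\gamma_j\ge0$ are constants, with $\gamma_1>0$. Put $\gamma=\max_j\gamma_j$. A processor has exponent 0.

All workloads, inverse speeds and device-server distances lie in $[1,\Delta]$. Unless stated otherwise, $\Delta\le n^{O(1)}$. A device may instead train locally at cost $\pi_m\in[0,\infty]$.

### B. Problem Formulation

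We choose disjoint device sets $H_v$, one for each server, of which at most $B$ are nonempty:

$$\mathcal P:\quad \min\ \sum_v|H_v|\sum_{m\in H_v}c_{mv}+\sum_{m\notin\bigcup_vH_v}\pi_m .\tag{2}$$

Denote the optimum by OPT. *Edge association* is the case $B=N$, in which the deployment is given.

### C. Problem Analysis

Objective (2) is the association-dependent part of the training time in [1]. It has the same optimal solutions as the time-savings objective used there, but our ratios refer to cost. We omit the coverage cutoffs and admission caps of [1].

The Shannon rates of [1] fit (1) with $r=2$. Suppose that channel gains are $d^{-\gamma_1}$, that servers use a common transmit power, and that each signal-to-noise ratio $x$ is at most $n^{O(1)}$. Then $1/\ln(1+x)$ is within a factor $O(\log n)$ of $1+1/x$. Up to this factor, uplink plus downlink delay has the form $p_{m1}b_{v1}(z_m^{\gamma_1}+d^{\gamma_1})$. Raising device $m$ to height $z_m$ above the plane gives (1) up to a constant. Conversely, for $x\le1$ the function $1/\ln(1+x)$ is within a constant factor of $1/x$. Hence Theorem 1(a) and Theorem 2 both apply to Shannon rates.

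Logarithms are binary. We assume that $n$ exceeds a suitable constant.

## IV. DESIGN OF QUILT

### A. Overview of QUILT

*QUILT* is a dynamic program over cubes with randomly perturbed boundaries. For each cube it records a high *quantile* of the cost over the perturbations. We show that this quantile is bounded in terms of the optimal solution's cost near the cube. The algorithm can check whether a cube meets its recorded quantile without knowing the optimal solution. It can therefore choose all boundaries so that every cube meets its quantile at once.

### B. Problem Transformation

Fix $2\le G\le n$, and let $\lceil x\rceil_G$ be $x$ rounded up to a power of $G$. We use levels $0,\dots,h$, with $h=O(\log n)$, and distance bounds $1\le R_0\le\dots\le R_h\le n^{O(1)}$. Put

$$\eta=(\log n)^{-2},\qquad\theta=1+\eta .$$

Then $\theta^{3(h+1)}\le2$ and $\theta^4\le2$. Let $\Gamma\ge4$ be a constant, fixed later.

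A server $v$ with declared load $s$ has *grade* $a=(\lceil sb_{vj}\rceil_G)_{j\le r}$. At level $i$, grade $a$ issues the *ticket*

$$a^{(i)}=\big(a_j\lceil R_i^{\gamma_j}\rceil_G\big)_{j\le r}.$$

The map $a\mapsto a^{(i)}$ is injective, and

$$d(m,v)\le R_i\ \Longrightarrow\ s\,c_{mv}\le\langle p_m,a^{(i)}\rangle.\tag{3}$$

All grades and tickets lie in a set of $t=O((\log n/\log G)^r)$ vectors.

A *state* is a triple $\xi=(k,U,V)$. Here $k\le 2B$ counts deployed servers, $U(a)$ is the offered capacity of grade $a$, and $V(\tau)$ is the outstanding demand for ticket $\tau$. Devices and servers have the following states and *charges*.

- A server has state $(0,0,0)$, or state $(1,s\mathbf 1_a,0)$ for a load $s\in\{1,\dots,M\}$ and its grade $a$. The charge is zero.
- A device has state $(0,0,0)$ with charge $\pi_m$, or state $(0,0,\mathbf 1_\tau)$ with charge $\langle p_m,\tau\rangle$.

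In all other states, the entries of $U$ and $V$ lie in $\mathcal Z=\{0\}\cup\{\theta^q\le\theta M:q=0,1,\dots\}$.

**Definition 1 (Support).** States $(k_c,U_c,V_c)$ *support* $(k,U,V)$ at level $i$ if, for all $a$ and $\tau$,

$$\sum_ck_c\le k,\qquad U(a)\le\theta^3\sum_cU_c(a),\qquad \sum_cV_c(\tau)\le\theta^3V(\tau)+\Gamma\sum_{a:\,a^{(i)}=\tau}\sum_cU_c(a).\tag{4}$$

**Definition 2 (Plan).** A *plan* is a tree with a root at level $h$ and a state at each node, subject to three conditions.

1. The children of a level-$i$ node have level $i-1$, and the nodes of level $-1$ are exactly the devices and servers.
2. A device and a server below a common level-$i$ node are within distance $R_i$.
3. The state of each node of level $i\ge0$ is supported by those of its children, and the root has $V=0$.

The charge of a plan is the total charge of its devices.

**Lemma 1 (Plans Give Solutions).** A plan with charge $\chi$ and root count $k$ yields, in polynomial time, a solution with at most $k$ servers and cost at most $4\Gamma(h+1)\chi$.

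The next lemma is the standard trimming of Pareto sets [5]. Given at most $n^{O(1)}$ children, each with a table of states and values, a *combination* picks one state per child, with $\sum k_c\le2B$.

**Lemma 2 (Trimming).** In time $n^{O(1)}2^{O(t\log\log n)}$ one can list combinations with the following property. For every combination, a listed one has the same $\sum k_c$, no larger total value, and each coordinate of $\sum U_c$ and $\sum V_c$ within a factor $\theta$.

Both lemmas are proved in Appendix A.

### C. QUILT Algorithm Design

Let the instance lie in $\mathbb R^D$. Put $Q=\lceil(\log n)^{r+3}\rceil$ and

$$\rho_i=Q^{3i},\qquad e_i=\rho_i/Q,\qquad \ell_i=\rho_i/Q^2,\qquad R_i=2D\rho_i .$$

Let $h\ge1$ be least with $\rho_{h-1}\ge\Delta$. Set $\Gamma=2^{D+2}$, $J=6^D$ and $\delta=J^{-J}/2$.

For a set $X$, let $X^{+s}$ be its closed $s$-neighborhood in the maximum norm. Let $X^{-s}$ be the set of points whose closed $s$-neighborhood lies in $X$.

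A *window* of level $i$ is a half-open cube of side $\rho_i$ with corners in $e_i\mathbb Z^D$. Two level-$i$ windows are *near* if their $e_i$-neighborhoods meet. A *context* for $w$ is a list $w_1,\dots,w_q$ of $q<J$ windows near $w$. It is *clear* if all of them are disjoint from $w$. Given *margins* $u\in\{1,\dots,Q\}^{q+1}$, the *territory* of $w$ is

$$P(u)=w^{+u_0\ell_i}\setminus\bigcup_{j=1}^qw_j^{+u_j\ell_i}.\tag{5}$$

Always $P(u)\subseteq w^{+e_i}$. In a clear context, $P(u)\supseteq w^{-e_i}$.

For $i\ge1$, a *shift* $s\in\{0,\dots,Q-1\}$ specifies the grid of side $\rho_{i-1}$ through the point $(se_{i-1},\dots,se_{i-1})$. The *children* of a territory $P$ are the cubes of this grid that meet $P$. A child $c$ is *inner* if $c^{+\rho_{i-1}}\subseteq P$. Only inner children may take states with $U\ne0$. For $i=0$, the children are the devices and servers in $P$. They may take any of their states, and their values are their charges.

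We define two tables by induction on the level.

- $\mathrm{best}(P,\xi)$ is the least total value of a listed combination of children that supports $\xi$, over all shifts. It is $\infty$ if there is none.
- $\mathrm{val}(w,\xi)$, the *value* of $w$ in state $\xi$, is the least $y$ such that $\Pr_u[\mathrm{best}(P(u),\xi)>y]\le\delta$ in every context, for uniform margins $u$. If $\xi$ has $U\neq0$, only clear contexts are considered.

**Algorithm 1: QUILT**

1. Choose a level-$h$ window $w^*$ containing all devices and servers.
2. Compute both tables bottom-up for the windows within distance $R_h$ of $w^*$ and their descendants.
3. Select $w^*$ with the state $(k,0,0)$, $k\le\theta^hB$, of least value.
4. **For** $i=h,\dots,0$:
   - Order the selected level-$i$ windows. The context of each consists of the earlier selected windows near it.
   - Give each selected window one margin so that every selected $w$, with its territory $P_w$ and state $\xi_w$, has $\mathrm{best}(P_w,\xi_w)\le\mathrm{val}(w,\xi_w)$.
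   - Select the children and states attaining each $\mathrm{best}(P_w,\xi_w)$. Children of different parents are separate copies.
5. Convert the resulting plan by Lemma 1.

### D. Theoretical Analysis

**Lemma 3 (Small Root Value).** The value chosen in Step 3 is at most $2G^2(2DQ^6)^\gamma\,\mathrm{OPT}$.

**Lemma 4 (Simultaneous Boundaries).** Step 4 can be carried out deterministically, in time polynomial in the size of the tables. It produces a plan whose charge is at most the value chosen in Step 3.

**Theorem 1 (Approximation Guarantee).** Let $\Delta\le n^{O(1)}$ and $2\le G\le n$. The following can be computed for $\mathcal P$ in time $n^{O(1)}2^{O((\log n/\log G)^r\log\log n)}$.

(a) In $\mathbb R^D$ with $D$ fixed, deterministically: a solution of cost at most $G^2(\log n)^{O(1)}\mathrm{OPT}$ that uses at most $(1+1/\log n)B$ servers. For edge association it is always feasible.

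(b) In any metric space, if $\gamma\le1$: a random solution of expected cost $O(G^2\log^2n)\,\mathrm{OPT}$ that uses at most $B$ servers.

The proofs are in Appendix B.

**Corollary 1 (Polynomial Time).** In either setting of Theorem 1, polynomial time gives ratio $(\log n)^{O(1)}$ for $r=1$, and ratio $2^{O((\log n)^{1-1/r}(\log\log n)^{1/r})}$ for $r\ge2$.

*Proof.* Take $\log G=(\log n)^{1-1/r}(\log\log n)^{1/r}$. ∎

**Corollary 2 (Common Workload Ratio).** Let $r=2$ and $\gamma_2=0$. If $p_{m2}/p_{m1}$ equals the same number $\alpha$ for all devices, the polylogarithmic ratio of Corollary 1 applies.

*Proof.* Here $c_{mv}=p_{m1}b_{v1}(d^{\gamma_1}+z_v^{\gamma_1})$, where $z_v^{\gamma_1}=\alpha b_{v2}/b_{v1}$. Move $v$ a distance $z_v$ along a new coordinate in setting (a), or along a pendant edge in setting (b). Up to constant factors, this is an instance with $r=1$. ∎

## V. LIMITS OF EFFICIENT ASSOCIATION

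### A. Construction of Hard Instances

Let $r\ge2$. Take a 3-CNF formula with $\nu$ variables and $\kappa$ clauses, and integers $L_1,L_2$ with $L_1L_2^{r-1}\ge\nu$. The instance lies on a line, has $N=\nu+2\kappa$ servers, and has $B=N$ and $\pi_m=\infty$.

Let $K>N^2$ be a power of $2^{c_0}$, where the constant $c_0$ is chosen to make all input numbers rational. We rescale the parameters into $[1,\Delta]$ in Appendix C.

*Variable servers.* Give the variables distinct vectors $(\sigma,\mu_2,\dots,\mu_r)$ with

$$\sigma\in\{0,6,\dots,6(L_1-1)\},\qquad \mu_j\in\{0,6,\dots,6(L_2-1)\}.$$

Put $\mu_1=\sigma-\sum_{j\ge2}\mu_j$ and $\beta_j=\mu_j-\sigma$. Then

$$\sum_j\mu_j=\sigma,\qquad\sum_j\beta_j=-(r-1)\sigma,\qquad\beta_1\le0.\tag{6}$$

Each variable has a server at position 0 with inverse speeds $b_j=K^{\beta_j}$.

*Groups.* An $(x,y)$-*group* of a variable consists of $K^{\sigma+x}$ co-located devices with workloads

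$$p_j=K^{-\sigma-x-\mu_j-y}.$$

On that variable's server, at distance 1 and load $K^{\sigma+y}$, the group pays exactly 1 per resource. Each variable has a $(0,5)$-group at position 1, called its *anchor*.

*Clauses.* Clause $q\in\{1,\dots,\kappa\}$ has two *helper* servers at position $2q$, with $b_1=K^7$ and $b_j=K^{-6L_1}$ for $j\ge2$. Its literal number $i\in\{0,1,2\}$ is represented by a group of the corresponding variable. This is an $(i,2)$-group if the literal is negative and a $(3+i,5)$-group if it is positive. The group is placed at $2q+\zeta$, where

$$\zeta^{\gamma_1}=K^{\beta_1+y-x-7}\le1 .$$

### B. Theoretical Analysis

A variable is true when its server is heavily loaded. The helpers of a clause can absorb only two of its three groups, so the third must use a variable server. The two identities in (6) force it to use the server of its own variable.

**Lemma 5 (Gap).** If the formula is satisfiable, then $\mathrm{OPT}\le C_0:=r(\nu+3\kappa)(\kappa+1)(2\kappa+1)^\gamma$. Otherwise $\mathrm{OPT}\ge\sqrt K/N$.

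We use ETH in the following form [6]: for some constant $c>0$, 3-SAT cannot be decided in time $2^{c(\nu+\kappa)}$.

**Theorem 2 (Lower Bound).** Fix $r\ge2$ and exponents with $\gamma_1>0$. Consider edge association on a line.

(a) Under ETH, no polynomial-time algorithm has ratio $2^{o((\log n)^{1-1/r})}$, even for $\Delta\le n$.

(b) Under ETH, for each fixed $0<\vartheta<1-1/r$, ratio $2^{(\log n)^\vartheta}$ cannot be achieved in time $2^{o((\log n)^{r(1-\vartheta)})}$, even for $\Delta\le n$.

(c) If $\Delta$ is unrestricted, ratio $n^{1/11}$ is NP-hard.

Parts (a) and (b) extend to randomized algorithms under randomized ETH. Theorem 1 achieves the ratio in (b) in time $2^{O((\log n)^{r(1-\vartheta)}\log\log n)}$, so the time exponents differ only by a factor $\log\log n$. Part (c) shows that Theorem 1 needs some bound on $\Delta$. The proofs are in Appendix C.

**Theorem 3 (Quasi-Polynomial Scheme).** Let all $\gamma_j\in\{0,1\}$, let $\Delta\le n^{O(1)}$, and fix $D$ and $\varepsilon>0$. For instances in $\mathbb R^D$, a solution of $\mathcal P$ with at most $B$ servers and expected cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $2^{(\log n)^{O(1)}}$.

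The proof is in Appendix D. For linear transmission delay and a shared processor, Theorems 2(a) and 3 concern the same instances.

## VI. RELATED WORK

**Edge association.** The cost model is adapted from Fu et al. [1], whose approximation guarantee concerns a coverage objective for deployment. Tirana et al. [7] study assignment and scheduling for split learning. Chakrabarty et al. [8] show that social optima of congestion games with arbitrary player-specific costs are inapproximable. Bhaskara et al. [9] show that the rank of the processing-time matrix governs the approximability of makespan scheduling. Our parameter $r$ plays a similar role, and our reduction likewise uses geometrically scaled coordinates.

**Balanced clustering.** With one resource, identical workloads and speeds, and enough servers at each site, $\mathcal P$ with linear delay is balanced $k$-median. That problem is equivalent to min-sum $k$-clustering within a factor of two [2]. Bartal et al. [3] obtained ratio $O(\varepsilon^{-1}\log^{1+\varepsilon}n)$ by a dynamic program with rounded counts on trees, which is the closest ancestor of our plans. Behsaz et al. [4] improved the ratio to $O(\log n)$. Both bounds are better than ours for that special case. Naderi et al. [10] gave quasi-polynomial schemes for min-sum clustering in doubling metrics. Published hardness factors for min-sum clustering are small constants: 1.415 in general metrics [11] and 1.056 for squared Euclidean distances [12]. We know of no earlier superconstant lower bound or subpolynomial approximation for the heterogeneous model (1).

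**Decompositions.** Shifted grids go back to Hochbaum and Maass [13] and Arora [14]. For squared distances, Cohen-Addad et al. [15] repair badly cut points with a known approximate solution. Gupta et al. [16] combine random radii with the Lovász Local Lemma. Our rule for fixing margins is the elementary conditional-probability argument for events of bounded dependence; see [17]. The ingredient that appears to be new is a dynamic program over quantiles, which makes the bad events checkable.

## VII. DISCUSSION

**Practical Implications.** Theorem 2 also limits online learning. Suppose a policy takes $\mathrm{poly}(n,T)$ time per round and has expected cumulative cost at most $\alpha T\cdot\mathrm{OPT}+\mathrm{poly}(n)T^{1-\varepsilon}$. Running it for polynomially many rounds on a fixed hard instance and keeping the best round gives ratio $\alpha+1$. Under randomized ETH, $\alpha=2^{o(\sqrt{\log n})}$ is therefore impossible for two resources.

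The barrier comes from *equal* sharing. Let $c_{mvj}$ be the $j$th term of (1). If each resource may be divided freely, the best cost at $v$ is $\sum_j(\sum_{m\in H_v}\sqrt{c_{mvj}})^2$, which is at most the equal-sharing cost. Edge association then has ratio $2+\varepsilon$ by the convex-programming method of [18]. Minimize

$$\sum_{v,j}\Big[\Big(\sum_mx_{mv}\sqrt{c_{mvj}}\Big)^2+\sum_mx_{mv}c_{mvj}\Big]+\sum_m\pi_m\Big(1-\sum_vx_{mv}\Big)$$

over fractional assignments $x$, and round each device independently. The objective bounds the expected cost, and at an integral point it is at most twice the cost.

**Limitations and Future Directions.** The results are asymptotic and worst-case. The constants in *QUILT* are large, and the hard instances use widely varying workloads and speeds. A factor $(\log\log n)^{1/r}$ remains between the exponents of the upper and lower bounds. For $\gamma>1$, we do not know how to remove the excess of $B/\log n$ servers.

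## VIII. CONCLUSION

For Euclidean edge association with polynomially bounded parameters and $r\ge2$ equally shared resources, the best polynomial-time approximation ratio is $2^{(\log n)^{1-1/r+o(1)}}$ under ETH. For the band and processor of FSyL, the exponent is one half. The hardness needs neither a budget nor a second spatial dimension. It arises when devices use two equally shared resources in different proportions.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* By (4), at most $k$ servers are deployed. For a level-$i$ node $x$, let $C_x(a)$ be the total declared load of the grade-$a$ servers below $x$. Induction on (4) gives $\sum_cU_c(a)\le\theta^{3i}C_x(a)\le2C_x(a)$, where $c$ ranges over the children of $x$.

Process the nodes bottom-up. At $x$, assign as many unassigned devices below $x$ with ticket $a^{(i)}$ as possible to grade-$a$ servers below $x$. In this step, each server receives at most $4\Gamma$ times its declared load.

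We claim that at most $\theta^{3(i+1)}V_x(\tau)$ devices with ticket $\tau$ then remain below $x$. This holds at level $-1$. By induction and (4), the children leave at most

$$\theta^{3i}\sum_cV_c(\tau)\le\theta^{3(i+1)}V_x(\tau)+4\Gamma\sum_{a:\,a^{(i)}=\tau}C_x(a)$$

such devices. The last term is the room available at $x$, which proves the claim.

Since the root has $V=0$, every device with a ticket is assigned. Each server's load is at most $4\Gamma(h+1)$ times its declared load, and (3) gives the cost bound. ∎

*Proof of Lemma 2.* Merge the tables along a balanced binary tree of depth $q=O(\log n)$, with $q\ge1$. After each merge, bucket the combinations by their exact count $k$ and by the logarithms of their coordinate sums to base $\theta^{1/q}$, rounded down. Zero has its own bucket. Keep a cheapest combination in each bucket, together with its exact sums.

Each round of merges distorts a coordinate by a factor of at most $\theta^{1/q}$. Nonzero sums lie in $[1,n^{O(1)}]$, so there are $(2B+1)(\log n)^{O(t)}$ buckets. ∎

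## APPENDIX B: PROOF OF THEOREM 1

### 1) Proof of Lemma 3

Fix an optimal solution, and give each deployed server its true load and grade. Let $C_a(X)$ be the total load of grade-$a$ servers in $X$, and let $k(X)$ be the number of deployed servers in $X$.

An offloading device has the grade $a$ of its server. Its *level* is the least $i\ge1$ such that the server is within distance $\rho_{i-1}$, and its ticket is $a^{(i)}$. Then $R_i$ is at most $2DQ^6$ times the distance to the server. Write $\chi(X)$ for the total charge of the devices in $X$, including local ones. It follows that

$$\chi(\mathbb R^D)\le G^2(2DQ^6)^\gamma\,\mathrm{OPT}.\tag{7}$$

For a level-$i$ window $w$, put $E_w=w^{+2e_i}$ and $I_w=w^{-2e_i}$. Define:

- $k_w=\lfloor\theta^ik(E_w)\rfloor$;
- $U_w(a)$ is $C_a(I_w)$, rounded up to $\mathcal Z$;
- $V_w(\tau)$ is the number of devices in $E_w$ with ticket $\tau$ and level above $i$, rounded up to $\mathcal Z$.

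**Claim.** Both states $(k_w,U_w,V_w)$ and $(k_w,0,V_w)$ have value at most $\theta^i\chi(E_w)$.

At the root, $V_{w^*}=0$ and $k_{w^*}\le\theta^hB$. The claim and (7) therefore imply the lemma.

We prove the claim by induction on $i$. Fix one of the two states and a context allowed for it. If the state has $U\ne0$, the context is clear, so every territory $P$ satisfies

$$I_w\subseteq P^{-e_i}.\tag{8}$$

For $i=0$, give the devices and servers in $P$ their states from the optimal solution. We have $P\subseteq E_w$, and all levels are positive. By (8), these states support the given one with a factor $\theta$ to spare. Lemma 2 then gives $\mathrm{best}\le\chi(E_w)$ for all margins.

Now let $i\ge1$, and write $\ell=\ell_i$ and $\rho=\rho_{i-1}$, so that $\ell=Q\rho$.

*Step 1: Most margins are good.* Let $f_a(X)$ count the devices in $X$ of grade $a$ and level exactly $i$. Call $u$ *good* if $P=P(u)$ satisfies

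$$f_a(P^{+\ell})\le2f_a(P^{-\ell})\quad\text{for all }a.\tag{9}$$

Let $g=(1,-1,\dots,-1)$. From (5),

$$P(u)^{+\ell}\subseteq P(u+g),\qquad P(u-g)\subseteq P(u)^{-\ell}.$$

So a failure of (9) for grade $a$ implies $f_a(P(u+g))>2f_a(P(u-g))$.

Along a line in direction $g$, the function $f_a(P(\cdot))$ is nondecreasing, with integer values in $[0,M]$. Treating alternate points separately, we see that the line contains at most $2(\log M+1)$ failures. At most $(q+1)Q^q$ such lines meet $\{1,\dots,Q\}^{q+1}$. Hence

$$\Pr[u\text{ is not good}]\le2Jt(\log M+1)/Q\le\delta .$$

It remains to bound $\mathrm{best}$ when $u$ is good.

*Step 2: Choose the shift.* Given a shift, call a point *fringe* if it is not in $I_c$ for the grid cube $c$ containing it. A point is fringe for at most $4D$ of the $Q$ shifts. A non-fringe point lies in exactly one set $E_c$, and any point lies in at most $2^D$ of them.

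Consider the following at most $3t+2$ measures:

- the charge in $E_w$, and the number of deployed servers in $E_w$;
- for each ticket, the number of devices in $E_w$ with that ticket and level above $i$;
- for each grade $a$, the measure $C_a$ restricted to $I_w$, and $C_a$ restricted to $P^{-2\rho}$.

By averaging, some shift puts at most a fraction $4D(3t+2)/Q\le\eta/2^D$ of each measure on fringe points. Fix this shift.

Every child has $E_c\subseteq P^{+\ell}\subseteq E_w$. So for a measure of the first two kinds, its sum over the sets $E_c$ is at most $\theta$ times its value on $E_w$. Every point of $P^{-2\rho}$ lies in an inner child.

*Step 3: Verify support.* Give each inner child $c$ the state $(k_c,U_c,V_c)$, and each other child the state $(k_c,0,V_c)$. Below, $\sum U_c$ ranges over inner children.

By induction and Step 2, the total value is at most $\theta^i\chi(E_w)$, and $\sum k_c\le k_w$.

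If the parent's state has $U\ne0$, then (8) gives $I_w\subseteq P^{-2\rho}$. Hence $C_a(I_w)\le\theta\sum U_c(a)$, and so

$$U_w(a)\le\theta^2\sum U_c(a).$$

The devices counted by $f_a(P^{-\ell})$ have their servers in $P^{-2\rho}$. With (9), this gives

$$f_a(P^{+\ell})\le2C_a(P^{-2\rho})\le2\theta\sum U_c(a).$$

A device counted by $V_c$ has level above $i$ or exactly $i$. Therefore

$$\sum_cV_c(\tau)\le\theta\Big(\theta V_w(\tau)+2^D\sum_{a:\,a^{(i)}=\tau}f_a(P^{+\ell})\Big)\le\theta^2V_w(\tau)+2^{D+1}\theta^2\sum_{a:\,a^{(i)}=\tau}\sum U_c(a).$$

Replace this combination by a listed one, using Lemma 2. Each sum changes by a factor of at most $\theta$, and $2^{D+1}\theta^4\le\Gamma$. So (4) holds, which proves the claim. ∎

### 2) Proof of Lemma 4

We maintain two properties, which are trivial at the root.

(i) Each selected window is near at most $J$ selected windows of its level, including itself.

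(ii) A selected window with $U\neq0$ is disjoint from all other selected windows of its level.

*Fixing the margins.* By (i) and (ii), each window's context is one of those used to define its value. Under independent uniform margins, each event $\mathrm{best}(P_w,\xi_w)>\mathrm{val}(w,\xi_w)$ has probability at most $\delta$. Each event depends on at most $J$ margins, and each margin affects at most $J$ events.

Fix the margins one at a time. For each affected event of positive conditional probability, the ratio of its new to its old conditional probability has mean 1. Some choice therefore makes the sum of these ratios at most $J$, and we find it by enumeration. At the end, every event has conditional probability at most $J^J\delta<1$. Thus none occurs.

*Maintaining (i).* The level-$i$ territories are pairwise disjoint, and each is a union of half-open cells of the lattice $\ell_i\mathbb Z^D$. All windows near a child $c$ lie in a cube of side $4\rho_{i-1}<\ell_i$. This cube meets at most $2^D$ territories. Each child meets its parent's territory, and each parent contributes at most $3^D$ children near $c$. This gives the bound $6^D=J$.

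*Maintaining (ii).* Let $c$ be an inner child of $P$. Any window of its level that meets $c$ lies in $P$, so it cannot be a child of another territory. The other children of $P$ are disjoint from $c$.

*The result is a plan.* At each level, the territories cover the selected windows, and the children cover the territories. Hence every device and server lies in exactly one level-0 territory.

By induction, everything below a level-$i$ window $w$ lies in $E_w$, whose diameter is at most $R_i$. Support holds by construction. Finally, the values of each window's children sum to at most its own value. So the total charge is at most the root's value. ∎

### 3) Completion of the Proof

*Part (a).* Lemmas 1, 3 and 4 give the cost bound. Since $h=O(\log n/\log\log n)$, we have $\theta^h\le1+1/\log n$.

There are $n^{O(1)}$ windows, each with $(\log n)^{O(1)}$ contexts, margin vectors and shifts. By (i), each window is selected at most $J$ times. There are $(2B+1)|\mathcal Z|^{2t}$ states, where $|\mathcal Z|=O(\log^3n)$. Together with Lemma 2, this gives the running time.

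*Part (b).* By [19], one can sample in polynomial time an ultrametric $d_T\ge d$ with $\mathbb E\,d_T\le O(\log n)\,d$ for every pair. Cap $d_T$ at the diameter of the instance. Put $R_i=2^i$ and $\Gamma=4$. Let the level-$i$ nodes be the classes of the equivalence relation $d_T\le2^i$, so that $h=O(\log n)$.

On this fixed tree, define the value of a state as the least total value of a listed combination that supports it. A root state $(k,0,0)$ with $k\le B$ then unfolds into a plan whose charge is its value.

To bound that value, give each offloading device of an optimal solution the level of its lowest common ancestor with its server. At each node, let $k$ be the exact number of deployed servers below it. Let $U$ and $V$ be, rounded up to $\mathcal Z$, the capacities below it and the numbers of devices below it of higher level.

Devices of level exactly $i$ below a level-$i$ node have their servers below that node. So these states satisfy

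$$U(a)\le\theta\sum_cU_c(a),\qquad \sum_cV_c(\tau)\le\theta V(\tau)+\theta\sum_{a:\,a^{(i)}=\tau}\sum_cU_c(a).$$

Hence (4) survives trimming, and the best root value is at most the total charge of the optimal solution.

A device of level $i$ with server $v$ has $R_i\le2d_T(m,v)$. Since each $\gamma_j\le1$, Jensen's inequality bounds the expected total charge by $O(G^2\log n)\mathrm{OPT}$. Apply Lemma 1. ∎

## APPENDIX C: PROOFS OF LEMMA 5 AND THEOREM 2

### 1) Proof of Lemma 5

An $(x,y)$-group of size $S=K^{\sigma+x}$ satisfies $0\le y-x\le5$ and

$$S^2p_1=K^{x-y-\beta_1},\qquad S^2p_j\le K^{\sigma}\quad(j\ge2).\tag{10}$$

So a literal group alone on a helper of its own clause pays exactly 1 for resource 1, and at most 1 for each other resource.

*Satisfiable formulas.* Send every anchor to its variable's server. In each clause, send the group of one true literal to its variable's server, and send the other two groups to separate helpers.

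A variable server then has load at most $(\kappa+1)K^{\sigma+5}$ if the variable is true, and at most $(\kappa+1)K^{\sigma+2}$ if it is false. Thus every $(x,y)$-group on it sees load at most $(\kappa+1)K^{\sigma+y}$. Each of the $\nu+3\kappa$ groups pays at most $r(\kappa+1)(2\kappa+1)^\gamma$.

*Cheap solutions.* Suppose a solution costs less than $\sqrt K/N$. We show that the formula is satisfiable. For each group, choose as its *seat* a server holding at least a $1/N$ fraction of its devices. Recall that $N<\sqrt K$.

First consider the helpers. An anchor is at distance at least 1 from every helper. A literal group is at distance at least 1 from the helpers of other clauses. By (10), a seat at such a helper costs at least $K^{7+x-y-\beta_1}/N^2\ge K^2/N^2$, which is too much.

The three groups of a clause have size exponents that are distinct modulo 3, so their sizes differ by factors of at least $K$. If two were seated at the same helper, the smaller would pay at least $K/N^2>\sqrt K/N$. Hence all anchors, and at least one group of each clause, are seated at variable servers.

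Write the load of the server of variable $u$ as $K^{\lambda_u}$. Suppose an $(x,y)$-group of variable $v$ is seated there. The load includes at least a $1/N$ fraction of the group, so

$$\lambda_u>\sigma^v+x-\tfrac12.\tag{11}$$

The distance is at least 1, so the group pays at least $K^{\beta_j^u+\lambda_u-\mu_j^v-y}/N$ for resource $j$. Therefore

$$\beta^u_j+\lambda_u<\mu^v_j+y+\tfrac12\quad\text{for all }j.\tag{12}$$

We prove that $u=v$ by downward induction on $\sigma^v$. Subtracting (11) from (12) gives $\beta_j^u<\beta_j^v+6$. All these exponents are multiples of 6, so $\beta^u\le\beta^v$ coordinatewise.

Suppose $u\ne v$. Since $r\ge2$, the vector $\beta$ determines the variable by (6). Thus $\sum_j\beta_j^u<\sum_j\beta_j^v$, which means $\sigma^u>\sigma^v$.

By induction, the anchor of $u$ is seated at $u$, so $\lambda_u>\sigma^u-\frac12$. Substituting this in (12) gives $\mu_j^u<\mu_j^v+6$, and hence $\mu^u\le\mu^v$ coordinatewise. Summing over $j$ gives $\sigma^u\le\sigma^v$, a contradiction. So $u=v$.

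Set $v$ true exactly when $\lambda_v>\sigma^v+\frac52$. A positive literal group seated at $v$ has $x\ge3$, so $v$ is true by (11). A negative one has $y=2$, so $v$ is false by (12). Every clause is therefore satisfied. ∎

### 2) Proof of Theorem 2

Let $z=\nu+\kappa$. Lemma 5 gives a gap of $\sqrt K/z^{O(1)}$.

To normalize the instance, multiply all distances by $A=1/\min\zeta$ and divide each $p_{mj}$ by $A^{\gamma_j}$. Then multiply all workloads by one common factor and all inverse speeds by another. The gap is unchanged, and all parameters now lie in $[1,\Delta]$ with $\Delta=K^{O(L_1+L_2)}$.

For parts (a) and (b), also multiply every group size by $\lceil\Delta\rceil$. The proof of Lemma 5 applies unchanged when loads are measured in units of $\lceil\Delta\rceil$ and costs in units of $\lceil\Delta\rceil^2$. Take $L_1=L_2=L=\lceil z^{1/r}\rceil$. Then

$$\Delta\le n,\qquad\log n\le CL\log K$$

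for a constant $C$, and the instance can be built in time $n^{O(1)}$.

*Part (a).* Take $\log K=\varepsilon L^{r-1}+O(1)$ for a constant $\varepsilon>0$. Then $\log n=O(\varepsilon z)$, and the gap is at least $2^{\varepsilon L^{r-1}/3}$ for large $z$. A ratio $2^{o((\log n)^{1-1/r})}$ is $2^{o(L^{r-1})}$, which is below the gap. A polynomial-time algorithm with this ratio thus decides 3-SAT in time $2^{O(\varepsilon z)}$. For small $\varepsilon$ this contradicts ETH.

*Part (b).* Take $\log K=A'L^{\vartheta/(1-\vartheta)}+O(1)$ for a large constant $A'$. Then $(\log n)^\vartheta\le\frac14\log K$, so the ratio is below the gap. Also $(\log n)^{r(1-\vartheta)}=O(z)$ and $\log n=o(z)$. The assumed algorithm would decide 3-SAT in time $2^{o(z)}$.

*Part (c).* Take $L_1=1$, $L_2=\nu$ and $K=\Theta(z^{A'})$, and do not enlarge the groups. All numbers have polynomially many bits, and $n\le z^{O(1)}K^5$. For a large constant $A'$, the gap exceeds $n^{1/11}$ by an unbounded factor. ∎

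## APPENDIX D: PROOF OF THEOREM 3

Snap all locations to a grid of side $\varepsilon/D$. Device-server distances change by a factor $1\pm O(\varepsilon)$, and the aspect ratio becomes polynomial.

We use Talwar's embedding [20]. For fixed $\varepsilon$, any metric of constant doubling dimension and polynomial aspect ratio embeds into a random weighted graph of treewidth $(\log n)^{O(1)}$. The embedding is noncontracting and has expected stretch at most $1+\varepsilon$. The graph and its tree decomposition can be sampled in polynomial time. For a fixed solution, (2) is an affine function of the distances with nonnegative coefficients. It therefore suffices to solve the problem on this graph.

Attach each device and server to its location by an edge of length zero. Round each $p_{mj}$, and each product $sb_{vj}$, up to a power of $1+\varepsilon$. A *commodity* is a pair $(p,a)$ of a rounded workload vector and a rounded grade. There are $(\log n)^{O(1)}$ commodities. A unit of $(p,a)$ pays $\sum_{j:\gamma_j=0}p_ja_j$ once, and $\sum_{j:\gamma_j=1}p_ja_j$ per unit length traveled.

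We seek a cheapest integral flow subject to the following rules.

- Each device either pays $\pi_m$ or emits one unit of a commodity with its own workload vector.
- Each server absorbs some number $s$ of units, all with the grade determined by $s$.
- At most $B$ servers absorb any flow, and flow is conserved at all other vertices.

By path decomposition, this is exactly the rounded problem. Some optimal flow is a union of at most $M$ simple paths. In it, the net outflow of a vertex over any subset of its edges lies in $[-M,M]$.

Run a dynamic program over a tree decomposition that introduces one edge at a time. Store the number of forgotten servers that are deployed. Also store the net outflow so far of each commodity at each bag vertex. Check a vertex's rule when it is forgotten.

There are $(B+1)(2M+1)^{(\log n)^{O(1)}}$ states, and the total loss is $1+O(\varepsilon)$. Rescale $\varepsilon$. ∎
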